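# A short proof of cone feasibility for a rounding procedure in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohammad-Nezhad and Terlaky round a central solution of a semidefinite optimization problem by discarding its small eigenvalues and solving two least squares problems. Under the interior point condition and linear independence of the constraints, they prove that the retained blocks stay positive definite when the barrier parameter is below a certain threshold. We give a short proof of this theorem under the same assumptions and for the same threshold. Each least squares solution is compared with the feasible point that makes no correction, so no linear system or determinant has to be estimated. The argument also removes two products of column norms from the threshold and from the feasibility bounds.

*Keywords:* Semidefinite optimization, Optimal partition, Central path, Rounding procedure

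*2010 MSC:* 90C22, 90C25, 90C51

## 1. Introduction

A rounding procedure turns an iterate of an interior point method into a complementary solution. Procedures based on the optimal partition were given by Ye [14] and by Roos, Terlaky, and Vial [11] for linear optimization, and by Illés, Peng, Roos, and Terlaky [7] for linear complementarity problems. For semidefinite optimization (SDO), the optimal partition consists of three subspaces [5], which can be approximated by eigenspaces of a central solution [9]. Mohammad-Nezhad and Terlaky [10] built a rounding procedure on this approximation. Ding et al. [2] studied a related least squares recovery, assuming uniqueness and strict complementarity.

The main result of [10], its Theorem 6, states that the rounded primal and dual blocks are positive definite for $\mu<\mu^r$. Its proof obtains eight eigenvalue estimates from traces of diagonal blocks. It then bounds the solutions of two systems of normal equations entry by entry, using Cramer's rule and Hadamard's inequality. We are not aware of another proof.

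In this paper, we prove that theorem in the setting of [10], recalled in Section 2, and bypass the normal equations altogether. Both least squares problems allow the zero correction, and the cost of that choice is controlled by the discarded eigenvalues. The optimal correction costs no more, so it is too small to cancel a retained eigenvalue.

The ingredients are known. The comparison with zero is the usual a priori estimate in Tikhonov regularization, see, e.g., [4]. The trace identity in Lemma 1 is a standard tool for the central path, see, e.g., [5, 8], and the orthogonality relation behind it is also used in [10]. The bound on the discarded eigenvalues is the Eckart–Young theorem [3], and it appears for central paths in [12, Theorem 3.10]. Our contribution is to show that these facts suffice. No lemma of [9] or [10] is used.

Section 2 fixes the setting and bounds the eigenvalues of a central solution. Section 3 describes the procedure and proves the theorem. Section 4 compares the constants with those of [10].

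We write $\mathbb S^n$ for the symmetric matrices of order $n$, $\mathbb S^n_+$ for the positive semidefinite ones, and $\langle X,S\rangle:=\operatorname{tr}(XS)$. Norms and distances are Frobenius for matrices and Euclidean for vectors.

## 2. Preliminaries

Given $C,A^1,\dots,A^m\in\mathbb S^n$ and $b\in\mathbb R^m$, consider

$$
\begin{aligned}
&\text{(P)}\quad \min\{\langle C,X\rangle \mid \langle A^i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},\\
&\text{(D)}\quad \max\Big\{b^Ty \;\Big|\; \sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\Big\},
\end{aligned}
$$

and put $\|\mathcal A\|:=\big(\sum_i\|A^i\|^2\big)^{1/2}$. We keep the two assumptions of [10].

**Assumption 1.** *$A^1,\dots,A^m$ are linearly independent.*

**Assumption 2** (interior point condition). *Some feasible triple $(X^\circ,y^\circ,S^\circ)$ has $X^\circ,S^\circ\succ0$.*

Let $\mathcal P^*$ be the set of optimal $X$ and $\mathcal S^*$ the set of optimal slacks $S$. Both sets are nonempty, convex, and compact, and $XS=0$ on $\mathcal P^*\times\mathcal S^*$, see [1]. The linear constraints show that any two feasible triples satisfy

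$$\langle X-X',S-S'\rangle=0. \tag{1}$$

### 2.1. The optimal partition

Let $\mathcal B$ and $\mathcal N$ be the column spaces of matrices of maximum rank in $\mathcal P^*$ and $\mathcal S^*$, respectively. By convexity, they contain the column spaces of all matrices in the respective sets. They are orthogonal, and with $\mathcal T:=(\mathcal B+\mathcal N)^\perp$ they form the optimal partition. Denote the dimensions by $n_{\mathcal B},n_{\mathcal T},n_{\mathcal N}$. As in [10], we take $n_{\mathcal B},n_{\mathcal N}\ge1$.

The condition number $\sigma>0$ of [9, 10] is

$$
\sigma:=\min\Big\{\max_{X\in\mathcal P^*}\ \min_{v\in\mathcal B,\,\|v\|=1}v^TXv,\quad \max_{S\in\mathcal S^*}\ \min_{v\in\mathcal N,\,\|v\|=1}v^TSv\Big\}.
$$

Fix $\bar X\in\mathcal P^*$ and $\bar S\in\mathcal S^*$ attaining the two maxima.

### 2.2. Eigenvalues of a central solution

For $\mu>0$, the central solution $(X(\mu),y(\mu),S(\mu))$ is the unique feasible triple with $X(\mu)S(\mu)=\mu I$, see [1]. Applying (1) to it and to the optimal pair $\bar X,\bar S$ gives

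$$\langle\bar X,S(\mu)\rangle+\langle X(\mu),\bar S\rangle=n\mu. \tag{2}$$

The threshold in [10] is expressed through positive constants $c,\gamma,\hat\mu$ with the property

$$
\operatorname{dist}(X(\mu),\mathcal P^*),\ \operatorname{dist}(S(\mu),\mathcal S^*)\ \le\ \rho:=c(n\mu)^\gamma,\qquad 0<\mu\le\hat\mu. \tag{3}
$$

We let $c,\gamma,\hat\mu$ be *any* such constants, so the choice made in [10] is included.

*Remark 1.* The proofs below use only property (3). As in [10], the existence of the constants comes from Sturm's error bound [13, Theorem 3.3 and Lemma 3.6]. It states that if an affine subspace $\mathcal L\subseteq\mathbb S^n$ meets $\mathbb S^n_+$, then on each bounded subset of $\mathbb S^n_+$ there is a constant $\kappa$ with

$$\operatorname{dist}(Y,\mathcal L\cap\mathbb S^n_+)\le\kappa\operatorname{dist}(Y,\mathcal L)^{2^{1-n}}.$$

To apply it, fix any $\hat\mu>0$. The central solutions with $\mu\le\hat\mu$ are bounded, because (1) gives $\langle X^\circ,S(\mu)\rangle+\langle X(\mu),S^\circ\rangle=n\mu+\langle X^\circ,S^\circ\rangle$. Next, $\mathcal P^*=\mathcal L\cap\mathbb S^n_+$, where $\mathcal L$ is defined by the primal equations and $\langle X,\bar S\rangle=0$. By (2), $X(\mu)$ violates only the last equation, and by at most $n\mu$. Hence $\operatorname{dist}(X(\mu),\mathcal L)=O(n\mu)$. The same reasoning applies to $\mathcal S^*$, with the equation $\langle\bar X,S\rangle=0$. Thus (3) holds with $\gamma=2^{1-n}$ and some $c$.

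Choose an orthogonal matrix $Q=(Q_{\mathcal B},Q_{\mathcal T},Q_{\mathcal N})$, depending on $\mu$, such that

$$
\begin{aligned}
Q^TX(\mu)Q&=\Lambda=\operatorname{diag}(\Lambda_{\mathcal B},\Lambda_{\mathcal T},\Lambda_{\mathcal N}),\\
Q^TS(\mu)Q&=\mu\Lambda^{-1}=\operatorname{diag}(\Gamma_{\mathcal B},\Gamma_{\mathcal T},\Gamma_{\mathcal N}).
\end{aligned}
$$

Here $\Lambda$ is diagonal with nonincreasing entries, and the blocks have orders $n_{\mathcal B},n_{\mathcal T},n_{\mathcal N}$. The procedure retains $\Lambda_{\mathcal B}$ and $\Gamma_{\mathcal N}$, which hold the largest eigenvalues of $X(\mu)$ and $S(\mu)$. It discards

$$Z:=\operatorname{diag}(0,\Lambda_{\mathcal T},\Lambda_{\mathcal N}),\qquad W:=\operatorname{diag}(\Gamma_{\mathcal B},\Gamma_{\mathcal T},0).$$

Set $\delta_p:=\delta_d:=\rho$ if $n_{\mathcal T}\ge1$, and

$$
\delta_p:=\min\Big\{\rho,\frac{n\sqrt{n_{\mathcal N}}\,\mu}{\sigma}\Big\},\qquad
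\delta_d:=\min\Big\{\rho,\frac{n\sqrt{n_{\mathcal B}}\,\mu}{\sigma}\Big\}\qquad\text{if } n_{\mathcal T}=0.
$$

**Lemma 1.** *For $0<\mu\le\hat\mu$,*

$$\Lambda_{\mathcal B}\succeq\frac\sigma nI,\qquad \Gamma_{\mathcal N}\succeq\frac\sigma nI,\qquad \|Z\|\le\delta_p,\qquad \|W\|\le\delta_d.$$

*Proof.* Write $X=X(\mu)$ and $S=S(\mu)$. Since $S=\mu X^{-1}$, identity (2) reads

$$\operatorname{tr}(X^{-1/2}\bar XX^{-1/2})+\operatorname{tr}(S^{-1/2}\bar SS^{-1/2})=n.$$

Both matrices are positive semidefinite, so their eigenvalues are at most $n$. That is, $\bar X\preceq nX$ and $\bar S\preceq nS$. Hence $v^TXv\ge\sigma/n$ for all unit vectors $v\in\mathcal B$. By the Courant–Fischer theorem [6], the $n_{\mathcal B}$ largest eigenvalues of $X$ are at least $\sigma/n$. The bound on $\Gamma_{\mathcal N}$ follows in the same way.

The nonzero entries of $Z$ are the $n-n_{\mathcal B}$ smallest eigenvalues of $X\succ0$. By the Eckart–Young theorem [3], $\|Z\|$ is the distance from $X$ to the matrices of rank at most $n_{\mathcal B}$. These include $\mathcal P^*$, so $\|Z\|\le\rho$. If $n_{\mathcal T}=0$, the only nonzero block of $Z$ is $\Lambda_{\mathcal N}=\mu\Gamma_{\mathcal N}^{-1}\preceq(n\mu/\sigma)I$, so also $\|Z\|\le n\sqrt{n_{\mathcal N}}\,\mu/\sigma$. The bound on $W$ is symmetric. □

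*Remark 2.* Define, as in [10],

$$\tilde\mu:=\min\Big\{\frac1n\Big(\frac{\sigma}{cn^{3/2}}\Big)^{1/\gamma},\ \frac{\sigma^2}{n^2},\ \hat\mu\Big\}.$$

If $\mu<\tilde\mu$, then $\rho<\sigma/n$. By Lemma 1, the retained eigenvalues are then exactly those that are at least $\sigma/n$. This identifies the three blocks of $Q$.

## 3. Rounding a central solution

Let $\hat A^i:=Q^TA^iQ$, and let $\hat A^i_{\mathcal B}$ and $\hat A^i_{\mathcal N}$ be its first and last diagonal blocks. The procedure of [10] corrects $\Lambda_{\mathcal B}$ and $\Gamma_{\mathcal N}$ by solving the two problems below. Each minimizes a squared norm over a nonempty affine set, so each has a unique solution.

### 3.1. The primal correction

Let $(\Delta X^*,e^*)$ solve

$$
\min\ \|\Delta X\|^2+\|e\|^2\quad\text{s.t.}\quad \langle\hat A^i_{\mathcal B},\Delta X\rangle-e_i=\langle\hat A^i,Z\rangle,\quad i=1,\dots,m, \tag{4}
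$$

over $\Delta X\in\mathbb S^{n_{\mathcal B}}$ and $e\in\mathbb R^m$. This is problem (15) of [10]. Put $\tilde X_{\mathcal B}:=\Lambda_{\mathcal B}+\Delta X^*$ and $\epsilon_p:=\|e^*\|$.

**Lemma 2.** $\ \|\Delta X^*\|^2+\epsilon_p^2\le\|\mathcal A\|^2\|Z\|^2$.

*Proof.* The point $\Delta X=0$, $e_i=-\langle\hat A^i,Z\rangle$ is feasible. By the Cauchy–Schwarz inequality, its objective value is at most $\|\mathcal A\|^2\|Z\|^2$. □

### 3.2. The dual correction

Let $(\Delta y^*,\Delta S^*,E^*)$ solve

$$
\min\ \|\Delta y\|^2+\|\Delta S\|^2+\|E\|^2\quad\text{s.t.}\quad \sum_{i=1}^m\Delta y_i\hat A^i+\operatorname{diag}(0,0,\Delta S)-E=W, \tag{5}
$$

over $\Delta y\in\mathbb R^m$, $\Delta S\in\mathbb S^{n_{\mathcal N}}$, and $E\in\mathbb S^n$ with zero last diagonal block. This is problem (21) of [10]. Put $\tilde y:=y(\mu)+\Delta y^*$, $\tilde S_{\mathcal N}:=\Gamma_{\mathcal N}+\Delta S^*$, and $\epsilon_d:=\|E^*\|$.

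**Lemma 3.** $\ \|\Delta y^*\|^2+\|\Delta S^*\|^2+\epsilon_d^2\le\|W\|^2$.

*Proof.* The last diagonal block of $W$ is zero, so $(0,0,-W)$ is feasible. □

### 3.3. Cone feasibility

The threshold of [10] is

$$
\mu^r:=\min\left\{\frac{\sigma^2}{\vartheta_1\max\{\pi_p\sqrt{r\,n_{\mathcal N}},\ \pi_d\sqrt{m\,n_{\mathcal B}}\}},\ \ \frac1n\left(\frac{\sigma}{\vartheta_2\max\{\pi_p\sqrt r,\ \pi_d\sqrt m\}}\right)^{1/\gamma},\ \ \tilde\mu\right\},
$$

where

$$r:=\frac{n_{\mathcal B}(n_{\mathcal B}+1)}2,\qquad \vartheta_1:=2n^2\|\mathcal A\|^2,\qquad \vartheta_2:=2cn^{3/2}\sqrt{n_{\mathcal T}}\,\|\mathcal A\|^2.$$

The second entry is $+\infty$ when $n_{\mathcal T}=0$. The constants $\pi_p$ and $\pi_d$ are the products of the column norms of

$$I_r+\sum_{i=1}^m\operatorname{svec}(\hat A^i_{\mathcal B})\operatorname{svec}(\hat A^i_{\mathcal B})^T\qquad\text{and}\qquad I_m+\big(\langle A^i,A^j\rangle\big)_{i,j},$$

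respectively, where $\operatorname{svec}$ is the usual isometry from $\mathbb S^{n_{\mathcal B}}$ to $\mathbb R^r$. The diagonal entries of both matrices are at least $1$, so $\pi_p,\pi_d\ge1$. We need nothing else about these constants.

The last assertion of the following theorem is Theorem 6 of [10].

**Theorem 4.** *Under the assumptions of Section 2, let $0<\mu\le\hat\mu$. Then $\tilde X_{\mathcal B},\tilde S_{\mathcal N}\succ0$ whenever*

$$\|\mathcal A\|\,\delta_p<\frac\sigma n\qquad\text{and}\qquad\delta_d<\frac\sigma n. \tag{6}$$

*In particular, $\tilde X_{\mathcal B},\tilde S_{\mathcal N}\succ0$ whenever $0<\mu<\mu^r$.*

*Proof.* The Frobenius norm dominates the spectral norm, so Lemmas 1–3 give

$$\tilde X_{\mathcal B}\succeq\Big(\frac\sigma n-\|\mathcal A\|\delta_p\Big)I,\qquad \tilde S_{\mathcal N}\succeq\Big(\frac\sigma n-\delta_d\Big)I.$$

This proves the first assertion.

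Now let $\mu<\mu^r$. Since $\mu<\tilde\mu$, we have $\mu\le\hat\mu$ and $\delta_p,\delta_d\le\rho<\sigma/n$. This gives (6) if $\|\mathcal A\|\le1$. If $\|\mathcal A\|>1$, it suffices to check that $\|\mathcal A\|^2\delta_p<\sigma/n$. For $n_{\mathcal T}\ge1$, the second entry of $\mu^r$ gives

$$\|\mathcal A\|^2\delta_p=\|\mathcal A\|^2c(n\mu)^\gamma<\frac{\sigma}{2n^{3/2}}.$$

For $n_{\mathcal T}=0$, the first entry gives

$$\|\mathcal A\|^2\delta_p\le\|\mathcal A\|^2\,\frac{n\sqrt{n_{\mathcal N}}\,\mu}{\sigma}<\frac{\sigma}{2n}.\qquad\square$$

### 3.4. The rounded solution

The procedure returns $(\tilde X,\tilde y,\tilde S)$, where $\tilde X:=Q_{\mathcal B}\tilde X_{\mathcal B}Q_{\mathcal B}^T$ and $\tilde S:=Q_{\mathcal N}\tilde S_{\mathcal N}Q_{\mathcal N}^T$. Since $Q_{\mathcal B}^TQ_{\mathcal N}=0$, we have $\tilde X\tilde S=0$. The constraints of (4) and (5), together with the feasibility of the central solution, give

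$$\langle A^i,\tilde X\rangle=b_i+e_i^*,\qquad \sum_{i=1}^m\tilde y_iA^i+\tilde S=C+QE^*Q^T.$$

Suppose that $\mu\le\hat\mu$ and that (6) holds. Then $\tilde X$ and $\tilde S$ are positive semidefinite, of ranks $n_{\mathcal B}$ and $n_{\mathcal N}$. By Lemmas 1–3, they violate the linear constraints by

$$\epsilon_p\le\|\mathcal A\|\,\delta_p,\qquad \epsilon_d\le\delta_d. \tag{7}$$

Thus $(\tilde X,\tilde y,\tilde S)$ is an approximate maximally complementary solution in the sense of [10].

## 4. Concluding remarks

### 4.1. Comparison of the constants

Lemmas 4 and 5 of [10] bound the primal and dual infeasibilities by

$$2\|\mathcal A\|\big(\pi_p\sqrt r\,\|\mathcal A\|^2+1\big)M_p\qquad\text{and}\qquad\sqrt2\big(4\pi_d\sqrt m\,\|\mathcal A\|^2+1\big)M_d.$$

Here $M_p:=\max\{n\sqrt{n_{\mathcal N}}\,\mu/\sigma,\ \sqrt{nn_{\mathcal T}}\,\rho\}$, and $M_d$ is the same expression with $n_{\mathcal B}$ in place of $n_{\mathcal N}$. Since $\delta_p\le M_p$ and $\delta_d\le M_d$, the bounds (7), which hold for all $\mu\le\hat\mu$, are sharper.

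Condition (6) can be much weaker than $\mu<\mu^r$, because $\pi_d\ge\prod_i(1+\|A^i\|^2)$. For example, suppose that every $A^i$ has norm one and that $n_{\mathcal T}\ge1$. Then $\mu<\mu^r$ forces

$$\rho<\frac{\sigma}{2^{m+1}(mn)^{3/2}},$$

whereas (6) asks only for $\rho<\sigma/(n\sqrt m)$.

### 4.2. Conclusion

Cone feasibility of the rounded solution follows from a lower bound on the retained eigenvalues, an upper bound on the discarded ones, and the feasibility of the zero correction. As in [10], the theorem concerns solutions on the central path, and the threshold involves $\sigma$, $c$, and $\gamma$, which are generally not known in advance. We have not treated the extension to a neighborhood of the central path that is outlined in [10, Section 4.1].
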